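# Patchwork Processes with Given Marginals and Spectral Density

Claude

*Autonomous unpublished manuscript*

**Abstract** Not every correlation matrix is a rank correlation matrix. We study the corresponding question for scalar stationary time series and random fields. We prove that every correlation function on $\mathbb Z^d$ or $\mathbb R^d$ that has a spectral density is exactly the Spearman rank correlation function of a mixing process, with any desired continuous marginal distribution. The process is a time-invariant, two-sided function of independent noise. The spectral density may be unbounded and may vanish on a set of positive measure. The same conclusion holds for product-moment correlation when the marginal has a symmetric unimodal density with finite variance. These are existence results, obtained by patching simple processes together and repairing the seams with an entropy argument. The product-moment result fails for every asymmetric marginal, and the rank result fails for bivariate series.

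## 1 Introduction

A modeler hands us a marginal distribution and a correlogram. Is there a time series that has both? The question arises in simulation input modeling, where autocorrelation can strongly affect performance measures (Livny et al. 1993). It also arises in stochastic mechanics (Grigoriu 1998) and geostatistics (Matheron 1989).

For random vectors, Ghosh and Henderson (2009) approach the question through *patchwork distributions*. They place a base copula in each cell of a grid and choose the cell masses by linear programming. This matches every rank correlation matrix in the interior of the feasible set. It may fail on the boundary, and it is practical only in low dimension. They leave open whether every correlation matrix is feasible. This is now known to hold exactly up to dimension 9 (Devroye and Letac 2015, Wang et al. 2019, Wang and Zhang 2026; see also Phillips 2026).

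A stationary series has infinitely many coordinates, and two constructions are standard. The first transforms a Gaussian series coordinate by coordinate (Cario and Nelson 1996, Grigoriu 1998). It cannot reach every target. For example, if the rank correlations vanish beyond lag 1, it gives a lag-1 value of at most $(6/\pi)\arcsin(1/4)\approx0.483$, whereas positive definiteness permits $1/2$. Iterative schemes are widely used to obtain approximate matches (Schreiber and Schmitz 1996, Shields et al. 2011).

The second construction is a sinusoid with random amplitude, phase and frequency (see Kay 2010, and Borichev et al. 2017, Section 6). It matches uniform marginals and any correlation function. However, each sample path sees only one frequency. The process is not ergodic, and a long run does not reproduce the correlogram.

The real question is therefore whether an *ergodic* process can match both specifications. We show that it can for a large class of marginals, including the uniform, whenever a spectral density exists. The only marginal for which we know an earlier result of this generality is the normal.

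Our construction uses cells on the time axis. In each cell we run one of several base processes. The marginal is then linear in the cell weights, and the spectral density is nearly so. The difficulty is that the seams leak power into frequencies that the target may forbid. Filtering out the leak can make the process unbounded, and truncating the result creates a new leak. Our main tool removes the leak while preserving the bound.

The paper makes three contributions:

1. a complete description of the rank correlation functions of scalar processes that have continuous marginals and are driven by independent noise;
2. exact matching of any spectral density with any symmetric unimodal marginal density of finite variance; and
3. counterexamples that limit extensions to other marginals and to vector series.

Section 2 defines patchwork processes, and Section 3 states the main results. Section 4 develops the repair, and Section 5 uses it to prove the main theorem. Section 6 gives the counterexamples, and Section 7 concludes.

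## 2 Patchwork Processes

We work on $\mathbb R^d$, $d\ge1$, and obtain results on $\mathbb Z^d$ by restriction. A *noise* is a countable family of independent complex Gaussian white noises on $\mathbb R^d$. We adjoin fresh independent noise whenever it is needed. This happens only countably often.

Let $L^2$ be the space of complex square-integrable functions of the noise, with norm $\|\cdot\|$. Translating the noise induces operators $U_t$, with
$$U_t\int f(x)\,W(dx)=\int f(x-t)\,W(dx).$$
Multiplying all the white noises by $e^{i\alpha}$ induces operators $V_\alpha$. These are commuting, strongly continuous unitary groups. They preserve products and distributions.

A process $X_t=U_tX$, where $X$ is a measurable function of the noise, is called *noise-driven*. By cutting the noise into unit cubes, we can write its restriction to $\mathbb Z^d$ as $X_t=g((\xi_{t+k})_{k\in\mathbb Z^d})$ with i.i.d. uniform $\xi_k$. We call such processes on $\mathbb Z^d$ noise-driven as well. They are also known as Bernoulli shifts, or factors of i.i.d. Functions of the noise on bounded sets are dense in $L^2$, so noise-driven processes are mixing, and hence ergodic.

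Call $Y\in L^2$ *circular* if $V_\alpha Y=e^{i\alpha}Y$ for all $\alpha$, and let $\mathcal C$ be the closed subspace of circular variables. A circular $Y$ has a rotation-invariant distribution and satisfies $E[Y]=E[Y_tY]=0$. We use three standard facts.

**(F1)** Every mean-zero $Y\in L^2$ has a *spectral density* $s_Y\ge0$, meaning that
$$E[Y_t\overline Y]=\int e^{2\pi i t\cdot\theta}s_Y(\theta)\,d\theta .$$
The map $Y\mapsto s_Y$ is continuous from $L^2$ to $L^1(\mathbb R^d)$. Indeed, the spectral measures of $Y$ and $Z$ differ in total variation by at most $\|Y-Z\|(\|Y\|+\|Z\|)$. A mean-zero function of the noise on a bounded set has a continuous, compactly supported covariance, and hence a spectral density. The same argument applies on $\mathbb Z^d$.

**(F2)** For bounded measurable $m$, the spectral theorem defines a filter $m(D)$ with $s_{m(D)Y}=|m|^2s_Y$. Filters commute with every bounded operator that commutes with the $U_t$, so they preserve $\mathcal C$. If $\Phi$ is a contraction commuting with the $U_t$, then $\|1_A(D)\Phi Y\|\le\|1_A(D)Y\|$ for every Borel set $A$. Hence
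$$s_{\Phi Y}\le s_Y. \tag{1}$$
Inequalities between spectral densities are understood almost everywhere.

**(F3)** Given $Y\in\mathcal C$, $\lambda>0$ and $\omega\in\mathbb R^d$, some $Y'\in\mathcal C$ has the distribution of $Y$ and the spectral density $\lambda^{-d}s_Y((\theta-\omega)/\lambda)$. To see this, note that the unitary map $f(x)\mapsto\lambda^{d/2}e^{-2\pi i\omega\cdot x}f(\lambda x)$ induces a measure-preserving transformation of the noise. Its operator $S$ commutes with the $V_\alpha$ and satisfies $U_tS=SU_{\lambda t}V_{2\pi\omega\cdot t}$. Take $Y'=SY$.

Now let $Y^1,\dots,Y^M\in\mathcal C$ be *base variables*. An *index* is a $\{1,\dots,M\}$-valued function $I$ of a further independent noise $\zeta$, invariant under the $V_\alpha$. Then
$$Y^I=\sum_j1\{I=j\}Y^j$$
is circular, and we call $(U_tY^I)$ a *patchwork process*. Its marginal is the mixture of the base marginals with weights $P(I=j)$.

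**Lemma 1** *Suppose that the base variables are functions of independent noises, and let $p$ be a probability vector. There are indices $I_n$, each with distribution $p$, such that $s_{Y^{I_n}}\to\sum_jp_js_{Y^j}$ in $L^1$.*

*Proof* Let $\zeta$ be a single white noise and put $g_n=n^{-d/2}\zeta([0,n]^d)$. Partition $[0,\infty)$ into intervals that contain $|g_n|$ with probabilities $p_j$, and let $I_n$ record the interval. For fixed $t$ we have $\|U_tg_n-g_n\|\to0$, so
$$P(I_n=j,\ U_tI_n=j)\to p_j .$$
As a function of $t$, the left side is the Fourier transform of a measure $\kappa_{j,n}$ of mass $p_j$. By Lévy's continuity theorem, $\kappa_{j,n}$ converges weakly to a point mass at the origin.

Cross terms in the covariance of $Y^{I_n}$ vanish by independence. Thus $s_{Y^{I_n}}=\sum_j\kappa_{j,n}*s_{Y^j}$. The result follows from the continuity of translation in $L^1$. □

*Remark 1* For a series on $\mathbb Z$ with a continuous, strictly positive, normalized spectral density $s$, patching alone gives an exact match. Let $P_q$ be the Poisson kernel, whose Fourier coefficients are $q^{|t|}$. For $q$ near 1, a fine Riemann sum for $\frac23\,s*P_q$ lies between $s/2$ and $5s/6$. Subtracting it and repeating gives the classical expansion $s=\sum_jp_jP_{q_j}(\cdot-\omega_j)$ (compare Hayman and Lyons 1990). Given a rotation-invariant law $\nu$ on $\mathbb C$ with finite, positive second moment, proceed as follows.

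1. Draw $j$ from $p$ and, independently, $Z$ from $\nu$.
2. Output $\operatorname{Re}Z$.
3. With probability $q_j$, multiply $Z$ by $e^{2\pi i\omega_j}$. Otherwise redraw $Z$ from $\nu$, and redraw $j$ with probabilities proportional to $p_j(1-q_j)$. Return to Step 2.

The output is stationary and regenerative, with the required correlations $\sum_jp_jq_j^{|t|}\cos2\pi\omega_jt$. This case is analogous to the interior of the feasible set for random vectors. Such sums are always positive and lower semicontinuous, so general spectral densities need another idea.

## 3 Modeling Power

Call a probability density $\rho:\mathbb C\to[0,\infty]$ *admissible* if it is rotation-invariant and lower semicontinuous, has a finite second moment, and is positive exactly on a disc $\Delta=\{|z|<a\}$, where $0<a\le\infty$. Our main result says that the marginal and the spectrum of a circular process can then be chosen separately, provided that they agree on the variance.

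**Theorem 1** *Let $\rho$ be admissible, and let $s\ge0$ be integrable on $\mathbb R^d$ with $\int s=\int|z|^2\rho$. Then some $Z\in\mathcal C$ has probability density $\rho$ and spectral density $s$.*

The proof occupies Sections 4 and 5. We first draw the consequences for real processes. A function $c$ on $\mathbb R^d$ is a *correlation function with a spectral density* if
$$c(t)=\int e^{2\pi it\cdot\theta}s(\theta)\,d\theta \tag{2}$$
for an even probability density $s$. On $\mathbb Z^d$ we use the same definition, with $s$ supported in $[-1/2,1/2]^d$. The *rank correlation function* of a stationary process with continuous marginal distribution function $F$ is $\operatorname{Corr}(F(X_t),F(X_0))$.

**Theorem 2** *Let the index set be $\mathbb Z^d$ or $\mathbb R^d$.*

*a) Let $F$ be the distribution of $\operatorname{Re}Z$, where $Z$ has an admissible density. Every correlation function with a spectral density is the product-moment correlation function of a noise-driven process with marginal $F$. This applies whenever $F$ has a symmetric unimodal density and finite variance.*

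*b) Let $F$ be any continuous distribution function. A function $c$ is the rank correlation function of a noise-driven process with marginal $F$ if and only if it is a correlation function with a spectral density.*

*Proof* Apply Theorem 1 to the appropriate multiple of the density in (2), and put $X_t=\operatorname{Re}Z_t$. Since $E[Z_tZ]=0$, we have $E[X_tX_0]=\frac12\operatorname{Re}E[Z_t\overline Z]$. So $X$ has correlation function $c$.

The density
$$\rho_0(z)=\frac{1\{|z|<1\}}{2\pi\sqrt{1-|z|^2}}$$
is admissible, and its real part is uniform on $[-1,1]$. By Khintchine's theorem, a centered symmetric unimodal density is that of $AU$, with $A>0$ independent of a uniform $U$ on $[-1,1]$. The corresponding planar density is $E[A^{-2}\rho_0(z/A)]$. It is lower semicontinuous by Fatou's lemma, and it is positive exactly when $|z|<\operatorname{ess\,sup}A$. This proves (a).

For (b), take $X$ with uniform marginals on $[-1,1]$ and form $F^{-1}((1+X_t)/2)$. The converse is (F1), applied to the centered ranks. □

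*Remark 2* For $\gamma>1/2$, the density proportional to $(1-|z|^2)^{\gamma-3/2}$ on the open unit disc is admissible. Its real part has the symmetric beta distribution on $[-1,1]$ with parameter $\gamma$, whose variance is $1/(2\gamma+1)$. Hence, for any $\epsilon>0$, every spectral density is attained by a mixing process bounded by $\sqrt2+\epsilon$ standard deviations. Section 6 shows that the threshold $\gamma=1/2$ is exact on $\mathbb R$.

## 4 Exact Matching: Repairing the Seams

The leak in Lemma 1 is small in mean square, and we need it to be small uniformly. A variable that is small in mean square has little entropy after rounding. We can therefore make the noise independent of the rounded values by changing only a small fraction of it. Conditioning on the changed noise then averages the leak away, and by (1) it adds no power at any frequency.

The coupling below is due to Marton (1986). In ergodic theory it yields Thouvenot's extremality property of i.i.d. processes (see Austin 2018). Rounding constraints in order to control their entropy comes from discrepancy theory (Beck 1981, Spencer 1985).

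**Lemma 2** *Split the noise into independent families $\xi$ and $\zeta$, where $\zeta$ may be empty, and fix $h,\delta>0$. Suppose that $R_n\in\mathcal C$ satisfy $\|R_n\|\to0$ and $E[R_n\mid\zeta]=0$, and that $s_{R_n}$ vanishes outside $[-\frac1{4h},\frac1{4h}]^d$. Then there are linear operators $\Phi_n$ on $L^2$ such that*

*a) $\Phi_n$ is a contraction in the $L^2$ and $L^\infty$ norms, and commutes with the $U_t$, the $V_\alpha$, and multiplication by bounded functions of $\zeta$;*

*b) $\|\Phi_nG-G\|\to0$ for every $G\in L^2$ that is a function of $\xi$; and*

*c) $\|\Phi_nR_n\|_\infty\le\delta$.*

*Proof* Choose a Schwartz function $\chi$ whose Fourier transform equals 1 on $[-1/4,1/4]^d$ and vanishes outside $[-1/2,1/2]^d$. Put
$$K=\sup_x\sum_{k\in\mathbb Z^d}|\chi(x-k)|,\qquad \delta'=\frac{\delta}{2K}.$$
For now fix $n$, and write $R=R_n$.

*Rounding.* Let $B$ be a nearest point to $R$ in the lattice $\delta'(\mathbb Z+i\mathbb Z)$, and let $H_n$ be its Shannon entropy. Then $|B-R|\le\delta'$ and $|B|\le2|R|$. For every $\lambda>0$, Gibbs' inequality gives
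$$H_n\le4\lambda\|R_n\|^2+\log\sum_b e^{-\lambda|b|^2},$$
where the sum is over the lattice. Letting $n\to\infty$ and then $\lambda\to\infty$ shows that $H_n\to0$.

*Coupling.* Let $\xi_k$ be the restriction of $\xi$ to the cell $h(k+[0,1)^d)$. The $\xi_k$ are independent random elements of standard Borel spaces, and together they determine $\xi$. Order the box $\Lambda=\{1,\dots,L\}^d$ arbitrarily. Put $B_k=U_{hk}B$ and $\mathbf B=(B_k)_{k\in\Lambda}$.

For $k\in\Lambda$, let $\pi_k^0$ be the law of $\xi_k$. Let $\pi_k$ be its conditional law given $\mathbf B$, $\zeta$ and the noise in the earlier cells of $\Lambda$. By independence and the chain rule, the sum of the expected relative entropies $E[\mathrm{KL}(\pi_k\,\|\,\pi^0_k)]$ is the conditional mutual information of $(\xi_k)_{k\in\Lambda}$ and $\mathbf B$ given $\zeta$. This is at most the entropy of $\mathbf B$, and hence at most $L^dH_n$.

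Proceeding in order, use independent randomization to draw $\xi'_k$, given $\xi_k$, from the maximal coupling of $\pi_k$ with $\pi_k^0$. Conditional on $\mathbf B$, $\zeta$ and all earlier pairs $(\xi_l,\xi'_l)$, the variable $\xi_k$ still has law $\pi_k$. So $\xi'_k$ has conditional law $\pi^0_k$. Outside $\Lambda$, draw the $\xi'_k$ afresh.

Thus $\xi'$ has the law of $\xi$ and is *independent of* $(\mathbf B,\zeta)$. By Pinsker's inequality and Cauchy–Schwarz,
$$L^{-d}\sum_{k\in\Lambda}P(\xi'_k\ne\xi_k)\le\sqrt{H_n/2}. \tag{3}$$

*Conditioning.* Since $(\xi',\zeta)$ and $(\xi,\zeta)$ have the same law, we can define an operator $T_L$ on the original space $L^2$ by
$$(T_LG)(\xi',\zeta)=E[G(\xi,\zeta)\mid\xi',\zeta].$$
It is a contraction in both norms, and it commutes with multiplication by bounded functions of $\zeta$. For $k\in\Lambda$, independence gives $T_LB_k=E[B_k\mid\zeta]$. Because $E[U_{hk}R\mid\zeta]=0$,
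$$|T_LU_{hk}R|\le|T_L(U_{hk}R-B_k)|+|E[B_k-U_{hk}R\mid\zeta]|\le2\delta'. \tag{4}$$
If $G$ is a bounded function of $(\xi_l)_{l\in A}$ for a finite set $A$, then
$$\|T_LU_{hk}G-U_{hk}G\|^2\le4\|G\|_\infty^2\sum_{l\in A}P(\xi'_{k+l}\ne\xi_{k+l}). \tag{5}$$

*Averaging.* Let $\Psi_n$ be a limit point in the weak operator topology, as $L\to\infty$, of the contractions
$$L^{-d}\sum_{k\in\Lambda}U_{-hk}T_LU_{hk}.$$
A fixed translation changes a vanishing fraction of $\Lambda$, so $\Psi_n$ commutes with every $U_{hk}$. Closed balls of $L^2$ and of $L^\infty$ are weakly closed in $L^2$. Hence $\Psi_n$ is a contraction in both norms, and (4) gives $\|\Psi_nR\|_\infty\le2\delta'$. It also commutes with multiplication by bounded functions of $\zeta$.

Averaging (5) over $k$ and using (3) gives
$$\|\Psi_nG-G\|^2\le4\|G\|_\infty^2|A|\sqrt{H_n/2}.$$
By density, $\Psi_nG\to G$ for every square-integrable function $G$ of $\xi$.

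Poisson summation shows that
$$e^{2\pi it\cdot\theta}=\sum_k\chi(t/h-k)\,e^{2\pi ihk\cdot\theta}$$
on the support of $s_R$. Therefore $U_tR=\sum_k\chi(t/h-k)U_{hk}R$, and so $\|\Psi_nU_tR\|_\infty\le2K\delta'=\delta$ for every $t\in\mathbb R^d$.

Finally, let $\Phi_n$ be the average of $V_{-\alpha}U_{-t}\Psi_nU_tV_\alpha$ over $t\in[0,h]^d$ and $\alpha\in[0,2\pi]$. The integrand is periodic in $t$ and $\alpha$, which gives (a). Dominated convergence gives (b). Since $V_\alpha R=e^{i\alpha}R$, the last bound gives (c). □

We can now impose a bound on the values and a bound on the spectrum at the same time.

**Lemma 3** *Let $Y^1,\dots,Y^M\in\mathcal C$ be functions of $\xi$ bounded by $r>0$. Let $I_n$ be indices that are functions of $\zeta$, and put $Y^{(n)}=Y^{I_n}$. Suppose that the spectral densities $s_n$ of $Y^{(n)}$ and some functions $u_n\ge0$ converge in $L^1$ to the same limit $\bar s$. Then there are $Z^{(n)}\in\mathcal C$ with*
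$$|Z^{(n)}|\le r,\qquad s_{Z^{(n)}}\le u_n,\qquad \|Z^{(n)}-Y^{(n)}\|\to0 .$$

*Proof* Fix $\delta>0$. Let $b(\theta)=\prod_i(1-4h|\theta_i|)_+$, with $h$ so small that $\int(1-b)^2\bar s\le\delta^2$. This is the Fourier transform of a probability density, so $b(D)$ is an average of shifts and contracts both norms.

Let $m_n=\min\{1,\sqrt{u_n/s_n}\}$, with $m_n=1$ where $s_n=0$, and define
$$R_n=\big(b(1-m_n)\big)(D)\,Y^{(n)}.$$
Then
$$\|R_n\|^2\le\int(\sqrt{s_n}-\sqrt{u_n})_+^2\le\int|s_n-u_n|\to0.$$
The base variables have mean zero, so $E[Y^{(n)}\mid\zeta]=0$. Conditioning on $\zeta$ commutes with shifts, and hence with filters, so $E[R_n\mid\zeta]=0$.

Take $\Phi_n$ from Lemma 2, and set
$$\tilde Z^{(n)}=\Phi_n\,(bm_n)(D)\,Y^{(n)}=b(D)\Phi_nY^{(n)}-\Phi_nR_n .$$
This variable is circular. The first expression and (1) show that its spectral density is at most $m_n^2s_n\le u_n$. The second shows that $|\tilde Z^{(n)}|\le r+\delta$. Moreover, Lemma 2(a) and (b) give
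$$\|\Phi_nY^{(n)}-Y^{(n)}\|\le\sum_j\|\Phi_nY^j-Y^j\|\to0 .$$
Thus $\limsup_n\|\tilde Z^{(n)}-Y^{(n)}\|\le\delta$.

Multiplying $\tilde Z^{(n)}$ by $r/(r+\delta)$ moves it by at most $\delta$ and enforces both constraints. So the distance from $Y^{(n)}$ to the circular variables satisfying both constraints has upper limit at most $2\delta$. Since $\delta$ was arbitrary, this distance tends to zero. □

Combining Lemmas 1 and 3, with $u_n=\bar s$, gives a patchwork with no leak.

**Corollary 1** *Let $Y^1,\dots,Y^M\in\mathcal C$ be functions of independent noises, bounded by $r$. For every probability vector $p$ and every $\epsilon>0$, there are an index $I$ with distribution $p$ and a $Z\in\mathcal C$ such that*
$$|Z|\le r,\qquad s_Z\le\sum_jp_js_{Y^j},\qquad\|Z-Y^I\|\le\epsilon .$$

## 5 Exact Matching: The Construction

We first match the marginal approximately while respecting both bounds. We then improve the match by changes that are summable in $L^2$, following the pattern of successive approximation in Ornstein (1970).

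**Lemma 4** *Let $\nu$ be a rotation-invariant law on $\{|z|\le r\}$. Let $s\ge0$ be integrable and nonzero, with $\int|z|^2d\nu\le\int s$. There are $Y^{(n)}\in\mathcal C$ that converge in distribution to $\nu$ and satisfy $|Y^{(n)}|\le r$ and $s_{Y^{(n)}}\le s$.*

*Proof* Suppose first that $\nu$ is uniform on the unit circle and $\int s=1$. By rotation invariance, it suffices to find $Z\in\mathcal C$ with $|Z|\le1$, $s_Z\le s$ and $\|Z\|$ arbitrarily close to 1.

Let $g=W([0,1]^d)$ for a white noise $W$. Let $v$ be the spectral density of the circular variable $g/|g|$, so that $\int v=1$. Fix $\epsilon\in(0,1)$. Lemma 3 with $M=1$ yields a $\beta>0$ with the following property.

> (∗) If $u\ge0$ and $\int|u-v|\le\beta$, then some $Y\in\mathcal C$ has $|Y|\le1$, $s_Y\le u$ and $\|Y\|^2\ge1-\epsilon$.

By (F3), property (∗) holds *with the same* $\beta$ when $v$ is replaced by any $v_{\lambda,\omega}(\theta)=\lambda^{-d}v((\theta-\omega)/\lambda)$.

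As $\lambda\to0$, the mixture $\int v_{\lambda,\omega}\,s(\omega)\,d\omega$ converges to $s$ in $L^1$. Discretizing $\omega$ gives a finite mixture $\tilde s=\sum_jp_jv_j$ of such densities with $\int|\tilde s-s|\le\epsilon\beta$. Put $u_j=v_j\min\{1,s/\tilde s\}$, with $u_j=0$ where $\tilde s=0$. Then
$$\sum_jp_ju_j\le s,\qquad\sum_jp_j\int|u_j-v_j|=\int(\tilde s-s)_+\le\epsilon\beta .$$
The indices with $\int|u_j-v_j|>\beta$ therefore have total weight at most $\epsilon$. Set $Y^j=0$ for these. For the others, take $Y^j$ from (∗), using independent noises. Corollary 1 gives $Z$ with $|Z|\le1$, $s_Z\le s$ and $\|Z\|\ge1-2\epsilon$.

For general $\nu$, round the radius down to a fine grid. This approximates $\nu$ by a finite mixture of uniform laws on circles, with radii $r_j\le r$ and weights $p_j$ satisfying $\sum_jp_jr_j^2\le\int s$. Apply the first case to $s/\int s$. Multiply independent copies of the resulting variable by the $r_j$, and apply Corollary 1. □

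Convergence in distribution does not control densities. The next lemma supplies a way to smooth them.

**Lemma 5** *For every nonzero integrable $s\ge0$, there is a bounded $N\in\mathcal C$ that has a continuous probability density and satisfies $s_N\le s$.*

*Proof* Lemma 4 gives a bounded nonzero $Y\in\mathcal C$ with $s_Y\le s$. Its characteristic function at $x\in\mathbb R^2$ is $E[J_0(|x||Y|)]$, where $J_0$ is the Bessel function. This has modulus less than 1 for $x\ne0$, and it tends to $P(Y=0)<1$ at infinity. Its modulus is therefore at most some $q<1$ on $\{|x|\ge1\}$.

Let $N=\frac12\sum_{j\ge1}j^{-2}Y^j$, where the $Y^j$ are copies of $Y$ on independent noises. Then $N$ is bounded and $s_N\le s$. Its characteristic function is bounded in modulus by $q^{\lfloor\sqrt{|x|/2}\rfloor}$, which is integrable. □

Now fix $\rho$, $\Delta=\{|z|<a\}$ and $s$ as in Theorem 1. For $0<\eta<1$, call $Y\in\mathcal C$ *$\eta$-good* if it has a continuous density $f_Y$ with compact support in $\Delta$, and
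$$(1-\eta)f_Y\le\rho\ \text{ everywhere},\qquad(1-\eta)s_Y\le s .$$
Define
$$\psi(\eta)=\sup\Big\{\int|z|^2f:\ 0\le f\le\rho,\ \int f\le\eta\Big\}.$$
Then $\psi(\eta)>0$. Since $\rho$ has a finite second moment, $\psi(\eta)\to0$ as $\eta\to0$.

**Lemma 6** *For every $\eta'\in(0,1)$ there is an $\eta'$-good $Y'$. If $Y$ is $\eta$-good with $\eta\le1/2$, then $Y'$ can be chosen so that $\|Y'-Y\|\le3\sqrt{\psi(\eta)}$.*

*Proof* We prove both claims together. For the first, take $\eta=1$ and $Y=0$, and read $(1-\eta)f_Y$ as zero. The unmatched parts of the two targets are
$$\rho_1=\frac{\rho-(1-\eta)f_Y}{\eta},\qquad s_1=\frac{s-(1-\eta)s_Y}{\eta}.$$
Both are nonnegative, and $\int s_1=\int|z|^2\rho_1>0$.

The function $\rho_1$ is a rotation-invariant, lower semicontinuous probability density that vanishes outside $\Delta$. It is therefore an increasing limit of nonnegative, continuous, rotation-invariant functions with compact support in $\Delta$. Put $\epsilon=\eta'/2$. Normalizing one of these functions gives a probability density $f_1\le(1+\epsilon)\rho_1$. Then
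$$f=(1-\eta)f_Y+\eta f_1\le(1+\epsilon)\rho$$
is a continuous probability density supported in $\{|z|\le r\}$ for some $r<a$.

*Inserting new patches.* By Lemma 4 there are circular variables $G^{(n)}$, on fresh noise, that are bounded by $r$, have spectral densities at most $(1+\epsilon)s_1$, and converge in distribution to $f_1$. Apply Corollary 1 to $Y$ and $G^{(n)}$, with weights $1-\eta$ and $\eta$ and tolerance $1/n$. The resulting $Z^{(n)}$ converge in distribution to $f$, and
$$|Z^{(n)}|\le r,\qquad s_{Z^{(n)}}\le(1+\epsilon)s,\qquad \|Z^{(n)}-Y\|\le\sqrt\eta\,\big(\|Y\|+\|G^{(n)}\|\big)+\frac1n. \tag{6}$$

*Smoothing.* Choose $r'\in(r,a)$. By lower semicontinuity, $\rho$ is at least some $c_0>0$ on $\{|z|\le r'\}$. Take $N$ from Lemma 5 on fresh noise, and let $\phi_\tau$ be the density of $\tau N$. For all sufficiently small $\tau>0$,
$$\tau^2\le\epsilon,\qquad\tau\|N\|_\infty\le r'-r,\qquad\sup|f*\phi_\tau-f|\le c_0\epsilon/2 .$$
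Fix such a $\tau$, and set $Y'=Z^{(n)}+\tau N$.

The density of $Y'$ is $z\mapsto E[\phi_\tau(z-Z^{(n)})]$. These functions are equicontinuous and supported in $\{|z|\le r'\}$. They converge pointwise to $f*\phi_\tau$, and hence uniformly. For large $n$ it follows that $f_{Y'}\le(1+2\epsilon)\rho$ everywhere. By independence, $s_{Y'}\le(1+2\epsilon)s$. Since $(1-\eta')(1+2\epsilon)\le1$, the variable $Y'$ is $\eta'$-good.

*The distance moved.* Suppose that $\eta\le1/2$. Both $\eta f_Y$ and $\eta\rho_1$ are at most $\rho$ and have mass $\eta$. Therefore
$$\eta\|Y\|^2\le\psi(\eta),\qquad \eta\|G^{(n)}\|^2\le(1+\epsilon)\,\eta\int s_1\le2\psi(\eta).$$
By (6),
$$\|Y'-Y\|\le(1+\sqrt2)\sqrt{\psi(\eta)}+1/n+\tau\|N\|.$$
This is at most $3\sqrt{\psi(\eta)}$ if we choose $\tau$ small and then $n$ large. □

*Proof of Theorem 1* Choose $\eta_n\in(0,1/2]$ decreasing to zero so quickly that $\sum_n\sqrt{\psi(\eta_n)}<\infty$. Lemma 6 gives $\eta_n$-good variables $Y^{(n)}$ with
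$$\|Y^{(n+1)}-Y^{(n)}\|\le3\sqrt{\psi(\eta_n)}.$$
They converge in $L^2$ to some $Z\in\mathcal C$.

Goodness implies that $\int|f_{Y^{(n)}}-\rho|\le2\eta_n$, so $Z$ has density $\rho$. Together with (F1), it also implies that $s_Z\le s$. But
$$\int s_Z=\|Z\|^2=\int|z|^2\rho=\int s ,$$
and so $s_Z=s$. □

## 6 Modeling Limits

We use two elementary observations about stationary series on $\mathbb Z$.

First, for fixed marginals with finite variance, the set of attainable correlation functions is closed under pointwise limits. This follows from tightness and uniform integrability.

Second, suppose that a mean-zero stationary series has correlation function $\cos2\pi\omega t$, with $\omega$ irrational. Then $X_{t+1}-2\cos(2\pi\omega)X_t+X_{t-1}$ has variance zero, so $X_t=\operatorname{Re}(Ze^{2\pi i\omega t})$ for a complex random variable $Z$. By stationarity, the law of $Z$ is invariant under an irrational rotation, and hence under all rotations.

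**Proposition 1** *Let $F$ have mean zero and finite positive variance. Suppose that every correlation function on $\mathbb Z$ with a spectral density is attained by a stationary series with marginal $F$. Then $F$ is the distribution of $\operatorname{Re}Z$ for a rotation-invariant $Z$. In particular, $F$ is symmetric, and if it is supported in $[-1,1]$, its variance is at most $1/2$.*

*Proof* Let $q\uparrow1$ in $q^{|t|}\cos2\pi\omega t$ and apply the two observations. If $F$ is supported in $[-1,1]$, then $|Z|\le1$, and the variance is $\frac12E|Z|^2\le\frac12$. □

Adding a small complex normal variable to such a $Z$ makes its density admissible. Thus the marginals covered by Theorem 2(a) are weakly dense among those that Proposition 1 permits.

Some further condition is needed, however. The arcsine law is the marginal of a random sinusoid of unit amplitude, so it is compatible with every spectrum if ergodicity is not required. The next result shows that this fails for ergodic processes. Related results on unimodular processes appear in Borichev et al. (2017).

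**Proposition 2** *No ergodic stationary process on $\mathbb R$ has the arcsine marginal on $[-1,1]$ and a spectral density supported in $\{4\le|\theta|\le5\}$.*

*Proof* Take a measurable version of such a process $X$. Let $m$ be real and smooth, equal to 1 on $[4,5]$ and supported in $[3,6]$. Put $Z=2m(D)X$, so that $X=\operatorname{Re}Z$.

The paths of $Z$ are bounded, with Fourier transforms supported in $[3,6]$. The transforms of $Z^2$, $Z^4$ and $Z^3\overline Z$ therefore vanish near the origin, and these processes have mean zero. Hence
$$\tfrac12=E[X_0^2]=\tfrac12E|Z_0|^2,\qquad\tfrac38=E[X_0^4]=\tfrac38E|Z_0|^4 .$$
It follows that $|Z_t|=1$ for all $t$.

By the Paley–Wiener theorem, almost every path extends to an entire function of exponential type. It satisfies $Z(z)\overline{Z(\bar z)}=1$, so it has no zeros. Hadamard's theorem gives $Z_t=Z_0e^{2\pi i\omega t}$ for a random real $\omega$. Since $\omega$ is shift-invariant, ergodicity makes it constant. The spectral measure is then atomic, a contradiction. □

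Together with Remark 2, these propositions show that a symmetric beta marginal can be combined with every spectral density on $\mathbb R$, in an ergodic process, if and only if $\gamma>1/2$.

*Remark 3* The existence of a spectral density cannot be weakened to the absence of atoms, even if we ask only for ergodicity. Foiaş and Strătilă (1968) proved that a centered, square-integrable, ergodic real series is Gaussian if its spectral measure is nonatomic and concentrated on $K\cup(-K)$ for a Kronecker set $K$. Such a series cannot have uniform marginals.

Finally, the rank result is special to scalar processes.

**Proposition 3** *There is a $2\times2$ matrix correlation function on $\mathbb Z$, with a smooth and everywhere positive definite spectral density, that is not the rank correlation function of any stationary bivariate series with continuous marginals.*

*Proof* Let $1,\omega_1,\omega_2$ be rationally independent, and put
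$$C(t)=\begin{pmatrix}1&1/2\\1/2&1/4\end{pmatrix}\cos2\pi\omega_1t+\begin{pmatrix}0&0\\0&3/4\end{pmatrix}\cos2\pi\omega_2t .$$
For $0<q<1$, the spectral density of $q^{|t|}C(t)$ is a sum of these two matrices weighted by Poisson kernels. It is smooth and positive definite. By closedness, it suffices to show that no stationary $(X_t,X'_t)$ with uniform marginals on $[-1,1]$ has correlation function $C$.

If one did, then
$$X_t=\operatorname{Re}(Ae^{2\pi i\omega_1t}),\qquad X'_t-\tfrac12X_t=\operatorname{Re}(Be^{2\pi i\omega_2t})$$
for rotation-invariant $A$ and $B$. The variances give $E|A|^2=2/3$ and $E|B|^2=1/2$. The identity $E|X_0|=1/2$ gives $E|A|=\pi/4$.

Since $|X'_t|\le1$ for all $t$, Kronecker's theorem implies that $|A|/2+|B|\le1$. Therefore
$$\frac12=E|B|^2\le E\Big(1-\frac{|A|}2\Big)^2=\frac76-\frac\pi4<0.39,$$
a contradiction. □

## 7 Conclusions

For scalar noise-driven processes with continuous marginals, rank correlation functions obey no restriction beyond those that product-moment correlation functions obey. Any spectral density can be matched exactly. Product-moment correlations can be matched just as freely when the marginal has a symmetric unimodal density with finite variance.

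The general construction uses weak limits, and we do not claim an efficient algorithm for it. Remark 1 gives a direct generator for time series whose spectral density is continuous and positive. Two questions remain open. One is to decide which marginals between Theorem 2(a) and Proposition 1 are compatible with every spectral density in an ergodic process. The other is whether, on $\mathbb Z$ and under the condition $\int\log s>-\infty$, the process can be chosen to depend only on present and past noise.
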